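\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{^{\top}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{Gaussian Coupling for Minimax Optimization: A Dimension-Free Linear Rate to Exponentially Small Error Without Dual Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\min_x\max_y f_1(x)+f_2(x)+y\T Bx-g_1(y)-g_2(y)$, where $f_1$ is smooth and strongly convex, $g_1$ is smooth and convex, and $f_2$, $g_2$ are arbitrary closed convex functions. Known dimension-free linear rates require curvature of the dual function, and without it the worst-case rate is sublinear. We show that a Gaussian coupling matrix supplies this curvature, with no regularity assumption on $f_2$ or $g_2$. The matrix may have any column covariance and a deterministic part of rank $r$. The condition number $\kappa$ is formed from an upper bound on the dual solution and a lower bound on the distance from the primal solution to a deterministic regularization path. In the basic case this distance is the norm of the primal solution. If the dimension satisfies $d\gtrsim(r+1)\kappa^4\log(d/\epsilon)$, then with high probability the dual function grows quadratically in the angle to the dual solution, up to an additive error of order $\epsilon$. A method that is given the two bounds then reaches accuracy $\epsilon$ at the accelerated linear rate of a strongly-convex-strongly-concave problem. In the basic case its coupling term is $O(\kappa\log(1/\epsilon))$, which is optimal among linear-span methods.
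\end{abstract}

\begin{IEEEkeywords}
Minimax optimization, linear convergence, average-case complexity, Gaussian matrices, Kac--Rice formula.
\end{IEEEkeywords}

\section{Introduction}

\begin{table}[h]
\caption{Oracle complexities for (P1) under Assumption \ref{as1}. Here $\kappa_x=L_x/\mu_x$ and $\nm{y^*}\le R$. In the last three rows the target is $\nm{x-x^*}^2\le\epsilon\rho^2$. Initial errors are omitted from the logarithms.}
\label{tab}
\centering\scriptsize
\begin{tabular}{lll}
\toprule
 & Additional assumptions & Oracle complexity\\
\midrule
LPD \cite{lpd}, ABPD-PGS \cite{luo} & $g_1$ is $\mu_y$-strongly convex & $O\big((\sqrt{\kappa_x}+\sqrt{L_y/\mu_y}+\nm B/\sqrt{\mu_x\mu_y})\log\frac1\epsilon\big)$\\
iDAPG \cite{lili} (outer iterations) & $\varphi$ is $\mu_\varphi$-strongly convex & $O\big((\sqrt{L_y/\mu_\varphi}+\nm B/\sqrt{\mu_x\mu_\varphi})\log\frac1\epsilon\big)$\\
Lower bound \cite{ox} & worst-case $B$, large dimension & $\Omega\big(\nm BR/(\mu_x\rho\sqrt\epsilon)\big)$\\
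\midrule
iDRPP (Theorems \ref{th1}, \ref{th2}) & Assumption \ref{as2}, \eqref{adm}, \eqref{dim}; high probability & $O\big((\sqrt{\kappa_x}+\frac R\rho\sqrt{L_y/\mu_x}+\frac{\nm BR}{\mu_x\rho})\log\frac1\epsilon\big)$\\
Lower bound (Theorem \ref{th3}) & Gaussian $B$, linear-span methods, $d\to\infty$ & $\Omega\big(\frac{\nm BR}{\mu_x\rho}\log\frac1\epsilon\big)$\\
\bottomrule
\end{tabular}
\end{table}

We consider the bilinearly coupled problem
\begin{equation}\tag{P1}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ \cL(x,y)=f(x)+y\T Bx-g(y),\qquad f=f_1+f_2,\quad g=g_1+g_2,
\end{equation}
in which $f_1$ is $\mu_x$-strongly convex, $f_1$ and $g_1$ are smooth, and $f_2$ and $g_2$ are accessed through their proximal operators. The dual problem is to minimize
\[
\Phi(y)=\varphi(y)+g_2(y),\qquad \varphi(y)=g_1(y)+f^*(-B\T y).
\]
A standard example is empirical risk minimization (ERM), $\min_x f(x)+\ell(Bx)$, where $B$ is the data matrix and $g=\ell^*$. For a support vector machine or a quantile regression with an elastic-net penalty, both $f$ and $\ell$ are nonsmooth.

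Linear rates for (P1) are known when $g$ is strongly convex \cite{lpd,luo,apdg}, when $f$ is smooth and $B$ has full row rank \cite{duhu,apdg}, and for smooth problems with affine constraints \cite{salim}. Kovalev and Borodich \cite{kb} found the optimal rates for $f_2=g_2=0$. Li and Li \cite{lili} observed that each of these conditions makes $\varphi$ strongly convex, at least on a subspace. They added a new sufficient condition and gave a method, iDAPG, that needs only strong convexity of $\varphi$. The examples above do not meet any of these conditions. Piecewise linear-quadratic problems do have linear rates \cite{fercoq}, but with error-bound constants that are not controlled by the usual parameters.

In the worst case nothing more is possible. For every deterministic first-order method and every $T$ below a fixed fraction of the dimension, there is an instance on which the error after $T$ steps is at least of order $\nm B\nm{y^*}/(\mu_xT)$ \cite[Theorem 1]{ox}. That instance has a very special matrix, which suggests the following question.

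\emph{If $B$ is a typical matrix, is strong convexity of $f_1$ enough for a dimension-free linear rate, whatever $f_2$ and $g_2$ are?}

We answer this question for Gaussian matrices, down to an accuracy that is exponentially small in the dimension. To describe the results, let $B$ have independent $N(0,\sigma^2/d)$ entries with $d=\max(d_x,d_y)$, and let $f$ be minimized at the origin. Suppose that $\nm{y^*}\le R$ and $\nm{x^*}\ge\rho$, put $\kappa=\sigma R/(\mu_x\rho)$, and assume $\kappa\ge1$ and $d\gtrsim\kappa^4\log(d/\epsilon)$.
\begin{enumerate}
\item With high probability, all $y$ with $\nm y\le4R$ satisfy
\[
\Phi(y)-\Phi(y^*)\ \ge\ \mu_x\rho^2\big(c\,\angle(y,y^*)^2-\epsilon\big),
\]
where $c$ is an absolute constant (Theorem \ref{th1}). No dimension-free growth holds in the radial direction in general.
\item We give a method, iDRPP, that converts this angular growth into a linear rate (Theorem \ref{th2}). Its complexity is the one that would be optimal if $g_1$ were strongly convex with modulus $\mu_x\rho^2/R^2$. The dependence on the coupling thus improves from $\kappa/\sqrt\epsilon$ to $\kappa\log(1/\epsilon)$, and linear-span methods cannot do better (Theorem \ref{th3}).
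\end{enumerate}
The theorems also allow any minimizer of $f$, correlated features, and labels that depend on a few projections of the features. Table \ref{tab} compares the bounds.

Random data have been used before to explain fast convergence. The linear rates of \cite{anw,ors} concern smooth losses and hold up to a statistical tolerance. Analyses of approximate message passing cover nonsmooth problems, but they either let the dimension grow at fixed accuracy \cite{bm,gak} or have error terms polynomial in $1/d$ \cite{liwei}. Local strong convexity of the Lasso is proved in \cite{mm} using the structure of the $\ell_1$ norm. Our proof starts from the Kac--Rice formula, which was applied to ERM with smooth losses in \cite{mbb,ams}, and then uses Gordon's inequality \cite{gordon,toh}. A Gaussian comparison was combined with Kac--Rice conditioning in \cite{cfm} to prove local convexity of a TAP free energy. The difficulty here is that $f$ and $g$ may have kinks at every scale, so the Hessians at the solution say nothing about growth. Lemma \ref{circle} takes their place.

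\textit{Notations:} $\nm\cdot$ is the Euclidean or spectral norm, and $f^*$ is the Fenchel conjugate. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $O(\cdot)$ hides only such constants. We write $(x^*,y^*)$ for a saddle point of $\cL$, and set $\Phi^*=\Phi(y^*)$ and $e^*=y^*/\nm{y^*}$.

\section{Dual Growth under Assumptions \ref{as1} and \ref{as2}}

\begin{assumption}\label{as1}
$f_1$ is $\mu_x$-strongly convex and $L_x$-smooth with $\mu_x>0$, and $g_1$ is convex and $L_y$-smooth. The functions $f_2$ and $g_2$ are proper, closed and convex. An oracle call returns a value, a gradient of $f_1$ or $g_1$, a proximal point of $f_2$ or $g_2$, or a product with $B$ or $B\T$.
\end{assumption}

\begin{assumption}\label{as2}
$B=B_0V+\frac{\sigma}{\sqrt d}GA$, where $d\ge d_y$ and $G\in\R^{d_y\times d}$ has independent $N(0,1)$ entries. The matrices $V\in\R^{r\times d_x}$, $A\in\R^{d\times d_x}$ and $B_0\in\R^{d_y\times r}$ satisfy $V\T V+A\T A\preceq I$ and $\nm{B_0}\le\sigma d$. They are deterministic, as are $f$ and $g$. The value $r=0$ is allowed.
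\end{assumption}

\begin{remark}
By conditioning, the deterministic objects may be random and independent of $G$. For example, let $B=\sigma Z\Sigma^{1/2}/\sqrt d$, where $Z$ is standard Gaussian and $\nm\Sigma\le1$. Suppose the labels depend on $ZU$ and on independent noise, where $U$ has $r$ orthonormal columns. Then we can take $B_0=\sigma ZU/\sqrt d$, $V=U\T\Sigma^{1/2}$ and $A=(I-UU\T)\Sigma^{1/2}$, padded with zero rows. This is the multi-index model with Gaussian features.
\end{remark}

The rate depends on how far the random matrix moves the solution away from the deterministic \emph{regularization path}
\[
\cP=\Big\{\argmin_x\ f(x)+\ip{\lambda,Vx}+\tfrac a2\nm{Ax}^2\ :\ \lambda\in\R^r,\ a\ge0\Big\}.
\]
For fixed $R,\rho>0$, we call a saddle point \emph{admissible} if
\begin{equation}\label{adm}
\nm{y^*}\le R,\qquad \nm{Ax^*}\le\frac{3\sigma R}{\mu_x},\qquad \dist(Ax^*,A\cP)\ge\rho .
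\end{equation}
The last condition implies $y^*\ne0$. In the \emph{basic case}, $r=0$, $A$ is an isometric embedding, and $f$ is minimized at $0$. Then $\cP=\{0\}$, so the last condition reads $\nm{x^*}\ge\rho$. The second condition follows from the first when $\nm G\le3\sqrt d$, which fails with probability at most $e^{-d/2}$. We also have $A\cP=\{0\}$ for ridge regularization in the multi-index model with $\Sigma=I$. For an $R$-Lipschitz loss $g^*$, the bound $\nm{y^*}\le R$ is automatic.

\begin{theorem}\label{th1}
There are absolute constants $C>0$ and $c,c_0\in(0,1]$ with the following property. Let Assumptions \ref{as1} and \ref{as2} hold, let $\kappa=\sigma R/(\mu_x\rho)\ge1$, and let $\epsilon\in(0,\frac12]$. Outside an event of probability at most
\begin{equation}\label{prob}
(d/\epsilon)^{C(r+1)}\exp(-cd/\kappa^4),
\end{equation}
every admissible saddle point satisfies
\begin{equation}\label{growth}
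\Phi(se)-\Phi^*\ \ge\ \mu_x\rho^2\big(c_0\nm{e-e^*}^2-\epsilon\big)\qquad\text{for all } s\in[0,4R]\text{ and }\nm e=1.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The probability \eqref{prob} is at most $\exp(-cd/(2\kappa^4))$ once
\begin{equation}\label{dim}
d\ \ge\ C'(r+1)\kappa^4\log(d/\epsilon)
\end{equation}
for an absolute constant $C'$. For bounded $r$ and $\kappa$, this allows $\epsilon=e^{-\Omega(d)}$.

\begin{remark}\label{radial}
The angle cannot be replaced by the distance. Take $d_x=d=2d_y$, $B=G/\sqrt d$, $g(y)=\ip{b,y}$ with $\nm b=1$, and $f(x)=\frac12\nm x^2+\sqrt2(\nm x-\sqrt2)_+$. Then $x^*=B\T(BB\T)^{-1}b$, the ratio $\kappa$ is bounded, and $\nm{x^*}-\sqrt2$ is of order $d^{-1/2}$. On the ray $y=-s(BB\T)^{-1}b$, the function $\Phi$ is affine for $s\nm{x^*}\in[\sqrt2,2\sqrt2]$, with slope $(\sqrt2-\nm{x^*})\nm{x^*}$. This segment has length of order one and ends next to $y^*$. Hence $\varphi$ is not strongly convex, and the quadratic growth constant of $\Phi$ is at most of order $d^{-1/2}$.
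\end{remark}

\section{Linear Convergence of iDRPP}

By \eqref{growth}, any nearly optimal dual point reveals the direction $e^*$. The norm $\nm{y^*}$ must be found separately, which is a convex problem in one variable. Algorithm \ref{alg} does both with proximal steps on $\Phi$ whose centers lie on the current ray. Its three-point test is adapted from the center-point device of \cite{afhkr}.

Set $\eta=10^{-3}$, $\gamma=c_0\eta^2\mu_x\rho^2/(4R^2)$, and
\[
\cL_z(x,y)=\cL(x,y)-\tfrac\gamma2\nm{y-z}^2 .
\]
This function is strongly convex in $x$ and strongly concave in $y$. The routine $\textsc{Solve}(x,z)$ starts from $(x,z)$ and runs
\begin{equation}\label{inner}
n=O\Big(\sqrt{\kappa_x}+\sqrt{L_y/\gamma}+\nm B/\sqrt{\mu_x\gamma}\Big)
\end{equation}
steps of the accelerated mirror-prox method of \cite{clo} on $\cL_z$. It is written out in Appendix \ref{appB}.

\begin{algorithm}[h]
\caption{Inexact Dual Ray Proximal Point Method (iDRPP)}\label{alg}
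\begin{algorithmic}[1]
\Require $R$, $\rho$, $\epsilon$, $x^0$, and $\Delta_0\ge\mu_x\max(\nm{x^0-x^*}^2,\rho^2)$
\State $x=x^0$, $\Delta=\Delta_0$, $I=[0,R]$, and $e$ is any unit vector
\While{$\Delta>\epsilon\mu_x\rho^2$}
\State Let $s_1<s_2<s_3$ divide $I$ into four equal parts
\State $(x_i,y_i)=\textsc{Solve}(x,s_ie)$ and $v_i=-\cL_{s_ie}(x_i,y_i)$ for $i=1,2,3$
\If{$v_1\ge v_2+\Delta/100$} remove the left quarter of $I$
\ElsIf{$v_3\ge v_2+\Delta/100$} remove the right quarter of $I$
\Else\ set $(x,y)=(x_2,y_2)$ and $\Delta=\Delta/2$; if $y\ne0$, set $e=y/\nm y$
\EndIf
\EndWhile
\Ensure $x$, $y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th2}
Let Assumption \ref{as1} hold and $\epsilon\in(0,\frac12]$. Suppose that a saddle point satisfies $0<\nm{y^*}\le R$ and \eqref{growth}. Then iDRPP returns $(x,y)$ with $\nm{x-x^*}^2\le\epsilon\rho^2$ and $\Phi(y)-\Phi^*\le\epsilon\mu_x\rho^2$, using
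\[
O\left(\Big(\sqrt{\kappa_x}+\frac R\rho\sqrt{\frac{L_y}{\mu_x}}+\frac{\nm BR}{\mu_x\rho}\Big)\log\frac{\Delta_0}{\epsilon\mu_x\rho^2}\right)
\]
oracle calls. In particular, in the setting of Theorem \ref{th1} and outside an event of probability \eqref{prob}, this holds whenever an admissible saddle point exists.
\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

In the basic case $\nm B\le3\sigma$ with high probability, so the third term is $O(\kappa)$. This term cannot be improved by a \emph{linear-span method}, that is, a method that starts from zero and forms all its primal and dual vectors as linear combinations of earlier oracle outputs.

\begin{theorem}\label{th3}
Fix $K\ge2$ and $\epsilon\in(0,\frac12]$. Let $d_x=d$, $d_y=\lceil(1-1/K)d\rceil$, $B=G/\sqrt d$, $f(x)=\frac{\mu_x}2\nm x^2$, and $g(y)=\ip{b,y}$ with $\nm b=1$. Put $\rho=\sqrt K/2$ and $R=2\mu_xK^{3/2}$, so that $\kappa=4K$. With probability tending to one as $d\to\infty$, the saddle point is admissible, and every linear-span method needs at least $\frac\kappa8\log\frac1\epsilon$ products with $B\T$ to reach $\nm{x-x^*}^2\le\epsilon\rho^2$.
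\end{theorem}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\section{Discussions}
\begin{enumerate}
\item The ratio $\kappa$ stays bounded in problems that have no dual curvature. Take $d=d_y=2d_x$, standard Gaussian features, independent random labels, the average hinge loss, and $f(x)=\frac{\mu_x}2\nm x^2+\nm x_1/(2\sqrt{d_x})$. This is the basic case with $\sigma=R=1$. Let $P$ be the primal objective, and let $\bar a$ be the mean of the signed feature vectors, so that $\nm{\bar a}\to1/\sqrt2$. Since $(1-z)_+\le(1-z/2)^2$, with high probability
\[
P(s\bar a/\nm{\bar a})\le P(0)-s/5+(9/4+\mu_x/2)s^2\qquad(s\ge0).
\]
Also $P(0)-P(x^*)\le3\nm{x^*}$. Thus we may take $\rho=c/(1+\mu_x)$, and $\kappa=O(1+1/\mu_x)$ for all large $d$.
\item Theorem \ref{th1} does not use smoothness of $f_1$ or $g_1$. Exchanging the variables gives a primal statement when $g$ is strongly convex and $B\T$ satisfies Assumption \ref{as2}.
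\item The results have limits. For fixed $d$ they say nothing about accuracies below the range \eqref{dim}. We have not optimized the exponent $4$ there or the absolute constants, and the proof uses Gaussianity throughout. The method must be given $R$, $\rho$ and $\Delta_0$. Theorem \ref{th3} concerns only the coupling term and only linear-span methods.
\end{enumerate}

\appendices

\section{Proof of Theorem \ref{th1}}\label{appA}

We first prove a version for smooth functions, in which the bounds on the Hessians enter only the failure probability. The theorem follows from it by approximation.

\begin{proposition}\label{core}
Let $N\ge d\ge C$, $Cd^{1/4}\le\rho\le\sqrt d$ and $\nu_0\in[1/N,1]$. Let $f,g\in C^\infty(\R^d)$ satisfy $I\preceq\nabla^2f\preceq NI$ and $0\preceq\nabla^2g\preceq NI$, and put $\bar x_a=\argmin(f+\frac a2\nm\cdot^2)$. Let $G$ be a standard Gaussian $d\times d$ matrix, and let $\nu$ be independent and uniform on $[\nu_0,2\nu_0]$. Put $g_\nu=g+\frac\nu2\nm\cdot^2$ and $\Phi_\nu(z)=g_\nu(z)+f^*(-G\T z)$, and let $(x,y)$ be the saddle point of $f(x)+y\T Gx-g_\nu(y)$. Outside an event of probability $N^C\exp(-c\rho^4/d)$, the conditions $\nm G\le3\sqrt d$ and
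\begin{equation}\label{hyp}
\nm x\le2\sqrt d,\qquad\nm y\le4,\qquad\nm{x-\bar x_a}\ge\rho\ \ \text{for all }a\in[0,2d]
\end{equation}
imply
\begin{equation}\label{concl}
\Phi_\nu(se)-\Phi_\nu(y)\ge c\rho^2\nm{e-y/\nm y}^2-1/N\qquad\text{for all }s\in[0,4],\ \nm e=1 .
\end{equation}
\end{proposition}

For any pair $(x,y)$ with $y\ne0$, write $\alpha=\nm x$, $\beta=\nm y$, and
\[
v=\nabla f(x),\quad\tau=\ip{v,x},\quad\nu(x,y)=-\frac{\tau+\ip{\nabla g(y),y}}{\beta^2},\quad u=\nabla g(y)+\nu(x,y)y .
\]
Then $\ip{u,y}=-\tau$. The pair is the saddle point exactly when
\begin{equation}\label{kkt}
\nu=\nu(x,y),\qquad G\T y=-v,\qquad Gx=u .
\end{equation}
These equations determine $G$ except for its block $\tilde G:x^\perp\to y^\perp$. Let $Q(x,y)$ be the probability that \eqref{concl} fails when \eqref{kkt} holds and $\tilde G$ is standard Gaussian.

Let $D$ be the set of pairs that satisfy \eqref{hyp}, $\nm v\le3\sqrt d\beta$ and $\nu(x,y)\in[\nu_0,2\nu_0]$. Under the conditions of the proposition, the saddle point lies in $D$.

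\begin{lemma}\label{basic}
On $D$ we have $\alpha\ge\rho/2$, $\beta\ge\rho/(3\sqrt d)$, and $\nm{\bar x_a}\le14\sqrt d$ for all $a\ge0$. Moreover, some $x^\circ=\bar x_{a^\circ}$ with $a^\circ\in[0,d]$ satisfies $\nm{x^\circ}\le\alpha$ and $f(x^\circ)\le f(x)-\rho^2/2$.
\end{lemma}
\begin{proof}
We have $\rho\le\nm{x-\bar x_0}\le\nm v\le3\sqrt d\beta\le12\sqrt d$, and $\nm{\bar x_a}$ is nonincreasing in $a$. This gives the bounds on $\beta$ and $\bar x_a$. For $a\le2d$, strong convexity gives
\[
f(\bar x_a)+\tfrac a2\nm{\bar x_a}^2+\tfrac{1+a}2\rho^2\le f(x)+\tfrac a2\alpha^2 .
\]
Since $f(x)-\min f\le\nm v^2/2\le72d$, the choice $a=d$ yields $\nm{\bar x_d}^2\le\alpha^2-\rho^2+144$. Hence $\alpha\ge\rho/2$ and $\nm{\bar x_d}\le\alpha$. Let $a^\circ$ be the least $a$ with $\nm{\bar x_a}\le\alpha$. Then $a^\circ(\alpha^2-\nm{x^\circ}^2)=0$, and the same inequality gives the last claim.
\end{proof}

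\subsection{Comparison with a planted model}

Consider tuples $\pi=(j,a,b',\bar\alpha,\bar\beta)$, where $j\in\{1,\dots,d\}$, the other entries lie in $d^{-10}\mathbb Z\cap(0,d^5]$, and $a\le2d$. There are at most $d^C$ tuples. Given $\pi$ and $(x,y)\in D$, put
\[
b=b'-\nu(x,y),\qquad\zeta=\tau+a\alpha^2-b\beta^2,\qquad w_x=v+ax,\qquad w_y=u+by=\nabla g(y)+b'y .
\]
Then
\begin{equation}\label{overlap}
\ip{w_x,x}=b\beta^2+\zeta,\qquad\ip{w_y,y}=b\beta^2-\tau=a\alpha^2-\zeta .
\end{equation}
Let $D_\pi\subset D$ be defined by
\[
b>0,\qquad|ab-j|\le\tfrac12,\qquad|\zeta|\le\alpha\beta,\qquad\bar\alpha/\alpha,\ \bar\beta/\beta\in[1,1+1/d].
\]

For each fixed $j$, these sets cover $D$. To see this, note that $ab=j$, $b\beta^2-a\alpha^2=\tau$ has a positive solution $(a,b)$. Using Lemma \ref{basic} and $|\tau|\le12\sqrt d\alpha$, and treating $b\ge1$ and $b<1$ separately, we get $a\le d$ and then $b\le d^4$. Now round $a$, $b+\nu(x,y)$, $\alpha$ and $\beta$ up to the grid.

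The maps $x\mapsto w_x$ and $y\mapsto w_y$ are diffeomorphisms of $\R^d$. Let $\E_\pi$ denote expectation when $w_x\sim N(0,\bar\beta^2I)$ and $w_y\sim N(0,\bar\alpha^2I)$ are independent.

\begin{lemma}\label{planted}
The probability that the conditions of Proposition \ref{core} hold and \eqref{concl} fails is at most $N^C\sum_\pi(\E_\pi[1_{D_\pi}Q])^{1/2}$.
\end{lemma}
\begin{proof}
The saddle point is the unique zero of $Z(x,y)=(\nabla f(x)+G\T y,\ \nabla g_\nu(y)-Gx)$. The Jacobian of $Z$ is
\[
M=\begin{pmatrix}F&G\T\\-G&H\end{pmatrix},\qquad F=\nabla^2f(x),\quad H=\nabla^2g_\nu(y).
\]
For $x,y\ne0$, the field $Z$ is affine in $(G,\nu)$ with a surjective linear part $\Lambda$. The smooth solution map $(G,\nu)\mapsto(x,y)$ has derivative $-M^{-1}\Lambda$. The coarea formula for this map gives the Kac--Rice identity: the probability in question equals
\begin{equation}\label{kr}
\int_Dp(x,y)\,\E\big[1\{\nm G\le3\sqrt d,\ \eqref{concl}\text{ fails}\}\det M\ \big|\ Z(x,y)=0\big]\,dx\,dy,
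\end{equation}
where $p(x,y)$ is the density of $Z(x,y)$ at $0$. Under the conditioning, \eqref{kkt} holds and $\tilde G$ is standard Gaussian.

\emph{The density.} The vector $G\T y$ and the projection of $Gx$ on $y^\perp$ are independent Gaussians. Given these, the remaining coordinate of $Z$ has density at most $1/(\nu_0\beta)$. Therefore
\[
p\le N^C(2\pi\alpha\beta)^{-d}\exp\Big(-\frac{\nm v^2}{2\beta^2}-\frac{\nm u^2}{2\alpha^2}+\frac{\tau^2}{2\alpha^2\beta^2}\Big).
\]
Expanding the squares shows that the exponent equals
\[
-\frac{\nm{w_x}^2}{2\beta^2}-\frac{\nm{w_y}^2}{2\alpha^2}+ab+\frac{\zeta^2}{2\alpha^2\beta^2}.
\]
So on $D_\pi$ we have $p\le N^Ce^{ab}\,\mathsf n_{\bar\beta}(w_x)\,\mathsf n_{\bar\alpha}(w_y)$, where $\mathsf n_s$ is the density of $N(0,s^2I)$.

\emph{The determinant.} Let $M'$, $F'$ and $H'$ be the compressions of $M$, $F$ and $H$ to $x^\perp\times y^\perp$, $x^\perp$ and $y^\perp$. The symmetric part of $M'$ is at least $I/N$, so $\nm{M'^{-1}}\le N$. When $\nm G\le3\sqrt d$, the $2\times2$ Schur complement has norm at most $N^C$, and thus $\det M\le N^C\det M'$. In eigenbases of $F'$ and $H'$, with eigenvalues $F'_i$ and $H'_l$, expansion in principal minors gives
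\[
\det M'=\sum_{|S|=|S'|}\det(\tilde G_{S',S})^2\prod_{i\notin S}F'_i\prod_{l\notin S'}H'_l .
\]
A $k\times k$ Gaussian determinant has fourth moment $k!(k+2)!/2\le((k+1)!)^2$. By Minkowski's inequality with $j=k+1$,
\[
\big(\E(\det M')^2\big)^{1/2}\le\sum_{j=1}^dj!\,\mathsf e_{d-j}(F')\,\mathsf e_{d-j}(H'),
\]
where $\mathsf e_i$ is the $i$th elementary symmetric function of the eigenvalues. Also $\det(F+aI)\ge a\det(F'+aI)\ge a^j\mathsf e_{d-j}(F')$, and likewise for $H$ and $b$. So the $j$th term is at most
\[
j!\,(ab)^{-j}\det(F+aI)\det(H+bI).
\]

Apply Cauchy--Schwarz to the conditional expectation in \eqref{kr}, and for the $j$th term cover $D$ by the sets $D_\pi$ with that $j$. On these sets $j!\,e^{ab}(ab)^{-j}\le C\sqrt j$ by Stirling's formula. The two determinants are the Jacobians of $x\mapsto w_x$ and $y\mapsto w_y$. Hence \eqref{kr} is at most $N^C\sum_\pi\E_\pi[1_{D_\pi}\sqrt Q]$, and Jensen's inequality finishes the proof.
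\end{proof}

\subsection{Convex functions along Gaussian circles}

The next lemma finds, at every angular scale, a point near the rotated Gaussian vector at which three statistics are almost unchanged. Its first step is the rotation argument of Maurey and Pisier \cite{pisier}. Its second step is an exponential relative of the second-order Stein formula \cite{bz}.

\begin{lemma}\label{circle}
Let $\Psi\in C^\infty(\R^d)$ satisfy $0\preceq\nabla^2\Psi\preceq d^{-1/2}I$. Let $w,h$ be independent standard Gaussian vectors, and put $w_\theta=w\cos\theta+h\sin\theta$. Let $1\le t\le\sqrt d$ and $0<\iota<1$. Outside an event of probability $(d/\iota)^Ce^{-t^2/2}$, we have $\nm w,\nm h\le3\sqrt d$, and the following holds if $\nm{\nabla\Psi(w)}\le1$. For every $\theta\in[-\pi,\pi]$ there is $w'$ such that
\begin{enumerate}
\item $\nm{w'-w_\theta}\le t|\theta|+\iota$;
\item each of the functions $\nm{\nabla\Psi}$, $\ip{\cdot,\nabla\Psi}$ and $\Psi$ differs by at most $\iota$ between $w$ and $w'$;
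\item $|\ip{w'-w\cos\theta,\nabla\Psi(w)}|\le Ct\theta^2+2\iota$.
\end{enumerate}
\end{lemma}
\begin{proof}
The norm bounds fail with probability at most $2e^{-2d}$. By a union bound over a grid of mesh $\iota/(5\sqrt d)$, rounding $\theta$ toward zero, it suffices to prove the claims for one $\theta$ with $\iota$ subtracted from the bounds in 1) and 3). By symmetry let $\theta>0$. For each $s$, the pair $(w_s,\dot w_s)$ has the law of $(w,h)$.

\emph{Step 1.} On the set $\{\nm w\le3\sqrt d,\ \nm{\nabla\Psi(w)}\le1\}$, the three functions in 2) have oscillation $O(\sqrt d)$. Cover this set by $(d/\iota)^C$ compact cells on which each oscillates by at most $\iota$.

For a smooth $1$-Lipschitz function $\psi$, we have $\psi(w_\theta)-\psi(w)=\int_0^\theta\ip{\nabla\psi(w_s),\dot w_s}ds$. Jensen's inequality gives $\E e^{k(\psi(w_\theta)-\psi(w))}\le e^{k^2\theta^2/2}$ for real $k$. By mollification this also holds when $\psi$ is the distance to a cell. So the probability that $w$ lies in a given cell while $w_\theta$ is farther than $t\theta$ from it is at most $e^{-t^2/2}$. A union bound over the cells gives $w'$ satisfying 1) and 2).

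\emph{Step 2.} Write $J=\nabla^2\Psi$ and let $|k|\le\sqrt d/2$. The map
\[
(w,h)\mapsto\big(w+k\nabla\Psi(w),\ (I+kJ(w))^{-1}h\big)
\]
is a bijection that preserves Lebesgue measure. Integrate the Gaussian density composed with this map, and use $\frac12(1-(1+z)^{-2})\ge z-4z^2$ for $|z|\le\frac12$. This gives $\E\exp(kX_s-k^2Y_s)\le1$ for every $s$, where
\[
X_s=\dot w_s\T J(w_s)\dot w_s-\ip{w_s,\nabla\Psi(w_s)}=\frac{d^2}{ds^2}\Psi(w_s),\qquad Y_s=\tfrac12\nm{\nabla\Psi(w_s)}^2+4\nm{J(w_s)\dot w_s}^2 .
\]
By Jensen's inequality, the same bound holds for the averages of $X_s$ and $Y_s$ against the density $2(\theta-s)/\theta^2$ on $[0,\theta]$.

Put $x=\nabla\Psi(w)$. If $\nm w,\nm h\le3\sqrt d$ and $\nm x\le1$, then $Y_s\le C$ for all $s$. Take $k=\pm t/2$ and use Markov's inequality and Taylor's formula. Outside an event of probability $4e^{-t^2/2}$, we get
\[
|\Psi(w_\theta)-\Psi(w)-\theta\ip{h,x}|\le Ct\theta^2,\qquad|\ip{h,x}|\le t .
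\]
Let $\mathcal D(z)=\Psi(z)-\Psi(w)-\ip{x,z-w}$. Since $|\theta-\sin\theta|\le C\theta^2$, it follows that $\mathcal D(w_\theta)=(1-\cos\theta)\ip{w,x}+O(t\theta^2)$.

The segment from $w_\theta$ to $w'$ lies within $C\sqrt d\theta$ of $w$, so $\nm{\nabla\mathcal D}\le C\theta$ on it. Hence $\mathcal D(w')$ satisfies the same estimate. Together with $|\Psi(w')-\Psi(w)|\le\iota$, this is 3).
\end{proof}

\subsection{Growth in the planted model}

\begin{lemma}\label{ao}
For every $\pi$, $\E_\pi[1_{D_\pi}Q]\le N^C\exp(-c\rho^4/d)$.
\end{lemma}
\begin{proof}
Put $t=c_1\rho^2/\sqrt d$, where $c_1$ is a small absolute constant fixed at the end. The range of $\rho$ ensures $1\le t\le c_1\rho$. We write $o$ for any quantity bounded by $N^C\iota$, where $\iota$ is also fixed at the end, and $\approx$ for equality up to $o$.

\emph{Step 1: Gordon's inequality.} Fix $(x,y)\in D_\pi$. For a test point $z=se$ and a point $x'$, write
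\[
z=\omega\hat z,\quad\omega=s/\beta\le4/\beta,\quad\hat z=\beta e=y\cos\theta+\varsigma,\quad x'=\chi x+\xi,
\]
where $\theta\in[0,\pi]$, $\varsigma\perp y$ and $\xi\perp x$. Then $\nm\varsigma=\beta\sin\theta$, and \eqref{kkt} gives
\[
\hat z\T Gx'=-\cos\theta\ip{v,x'}+\chi\ip{u,\varsigma}+\varsigma\T\tilde G\xi .
\]
Let $h_x,h_y$ be independent standard Gaussian vectors, and define
\begin{gather*}
\Gamma(x')=-\cos\theta\ip{v,x'}+\chi\ip{u,\varsigma}-\nm\varsigma\ip{h_x,\xi}+\nm\xi\ip{h_y,\varsigma},\\
\mathcal G(s,e)=\max_{\nm{x'}\le3\sqrt d}\{g_\nu(z)-f(x')-\omega\Gamma(x')\}-\Phi_\nu(y).
\end{gather*}
Here $\Phi_\nu(y)=-f(x)-g_\nu^*(u)$ does not depend on $\tilde G$.

Gordon's inequality \cite{gordon}, \cite[Theorem II.1(i)]{toh} states that
\[
\Pp\big(\min\max\{\varsigma\T\tilde G\xi+\psi\}<0\big)\le2\,\Pp\big(\min\max\{\nm\varsigma\ip{h_x,\xi}+\nm\xi\ip{h_y,\varsigma}+\psi\}\le0\big)
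\]
for continuous $\psi$ and compact index sets, with the minimum over $\varsigma$ and the maximum over $\xi$. It is a comparison of covariances, so it also applies when $\varsigma$ and $\xi$ are continuous functions of the two indices. We use it with indices $(s,e)$ and $x'$, and with $\omega\varsigma$ in place of $\varsigma$. The signs of $\tilde G$ and $h_y$ do not affect their laws. Thus it suffices to show that, outside an event of probability $N^Ce^{-t^2/2}$ for $(w_x,w_y,h_x,h_y)$, membership in $D_\pi$ implies
\begin{equation}\label{goal}
\mathcal G(s,e)>c\rho^2\theta^2-1/N\qquad\text{for all }(s,e).
\end{equation}

\emph{Step 2: the good event.} Assume that $D_\pi$ is nonempty. By Lemma \ref{basic}, the deterministic curve $a'\mapsto\bar x_{a'}$ has norm at most $14\sqrt d$. Its derivative is $-(\nabla^2f+a'I)^{-1}\bar x_{a'}$, so it is $14\sqrt d$-Lipschitz. Gaussian tail bounds on a grid of mesh $1/d$ let us assume that, for all $a'\in[0,2d]$,
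\begin{equation}\label{linear}
|\ip{w_x,\bar x_{a'}}|\le Ct\beta\sqrt d,\quad|\ip{h_x,\bar x_{a'}}|\le Ct\sqrt d,\quad|\ip{h_x,x}|\le t\alpha,\quad|\ip{h_y,y}|\le t\beta .
\end{equation}
Strong convexity gives $\ip{w_x,x-\bar x_a}\ge(1+a)\rho^2$. With \eqref{overlap} and \eqref{linear}, this yields
\begin{equation}\label{blow}
b\beta^2\ge(1+a)\rho^2/2 .
\end{equation}

Let $\Psi_x=(f+\frac a2\nm\cdot^2)^*$ and $\Psi_y=(g+\frac{b'}2\nm\cdot^2)^*$, so that $x=\nabla\Psi_x(w_x)$ and $y=\nabla\Psi_y(w_y)$. Put $A_x=\bar\alpha+\bar\beta\sqrt d$ and $A_y=\bar\beta+\bar\alpha\sqrt d/b'$. By Lemma \ref{basic} and \eqref{blow},
\begin{equation}\label{small}
tA_x\le Cc_1\rho^2,\qquad t\alpha A_y\le Cc_1\alpha^2\beta .
\end{equation}
Apply Lemma \ref{circle} to $\Psi_x(\bar\beta\,\cdot)/(\bar\beta A_x)$ and to $\Psi_y(\bar\alpha\,\cdot)/(\bar\alpha A_y)$. Write
\[
W_x(\theta)=w_x\cos\theta+\beta h_x\sin\theta,\qquad W_y(\phi)=w_y\cos\phi+\alpha h_y\sin\phi .
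\]
For every $\theta\in[0,\pi]$, we obtain $w_x'$ and $x'=\nabla\Psi_x(w_x')$ with
\begin{equation}\label{xs}
\begin{gathered}
\nm{w_x'-W_x(\theta)}\le Ct\beta\theta+o,\qquad\nm{x'}\approx\alpha,\qquad\ip{w_x',x'}\approx\ip{w_x,x},\qquad f(x')\approx f(x),\\
\ip{w_x',x}\approx\cos\theta\ip{w_x,x}+O(t\beta A_x\theta^2).
\end{gathered}
\end{equation}
For every $\phi\in[-\pi,\pi]$, we obtain $w_y'$, $y'=\nabla\Psi_y(w_y')$ and $u'=w_y'-by'$ with
\begin{equation}\label{ys}
\begin{gathered}
\nm{w_y'-W_y(\phi)}\le Ct\alpha|\phi|+o,\qquad\nm{y'}\approx\beta,\qquad\Psi_y(w_y')\approx\Psi_y(w_y),\qquad g_\nu^*(u')\approx g_\nu^*(u),\\
\ip{w_y',y}\approx\cos\phi\ip{w_y,y}+O(t\alpha A_y\phi^2).
\end{gathered}
\end{equation}
We used $f(x')=\ip{w_x',x'}-\Psi_x(w_x')-\frac a2\nm{x'}^2$ and $g_\nu^*(u')=\Psi_y(w_y')-\frac b2\nm{y'}^2$. The cost of replacing $\bar\alpha,\bar\beta$ by $\alpha,\beta$ is absorbed in the first inequalities, since $\nm{h_x},\nm{h_y}\le3\sqrt d$.

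\emph{Step 3: the case $\omega b\beta^2\ge\rho^2/8$.} Take $x'$ from \eqref{xs} at the angle $\theta$. Let $\phi\in[0,\pi]$ be the angle between $x'$ and $x$, and take $y'$ and $u'$ from \eqref{ys} at the angle $\phi$. Then $\chi\approx\cos\phi$ and $\nm\xi\approx\alpha\sin\phi$.

Evaluate the maximum in $\mathcal G$ at $(x+x')/2$. The function $\Gamma$ is affine on the segment from $x$ to $x'$, and $\Gamma(x)=\ip{u,\hat z}$. Bound $g_\nu(z)$ below by the average of the Fenchel bounds at $u$ and $u'$, and use strong convexity of $f$. This gives
\begin{equation}\label{mid}
\mathcal G(s,e)\ge\tfrac18\nm{x'-x}^2+\tfrac\omega2\big(\ip{u',\hat z}-\Gamma(x')\big)-o .
\end{equation}
Since $\ip{v,\xi}=\ip{w_x,\xi}$ and $\ip{u,\varsigma}=\ip{w_y,\varsigma}$,
\begin{align*}
\ip{u',\hat z}-\Gamma(x')&\approx\tau\cos\theta\cos\phi+\ip{W_x(\theta),\xi}-\ip{W_y(\phi),\varsigma}+\ip{w_y'-by',\hat z}\\
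&\approx\tau\cos\theta\cos\phi+\ip{w_x',\xi}+\cos\theta\ip{w_y',y}-b\ip{y',\hat z}+O(t\alpha\beta\theta\phi).
\end{align*}
Now substitute $\xi=x'-\chi x$, and use \eqref{xs}, \eqref{ys} and \eqref{overlap}. Up to the error terms in those estimates, the first three terms sum to
\[
\tau\cos\theta\cos\phi+(1-\cos\theta\cos\phi)(b\beta^2+\zeta)+\cos\theta\cos\phi\,(b\beta^2-\tau)=b\beta^2+(1-\cos\theta\cos\phi)\zeta .
\]
Moreover, $b\beta^2-b\ip{y',\hat z}\approx\frac b2\nm{\hat z-y'}^2$. We collect the errors using $\omega\le4/\beta$, $|\zeta|\le\alpha\beta$, $1\le t\le c_1\rho$ and \eqref{small}. Then \eqref{mid} becomes
\begin{equation}\label{gain}
\mathcal G(s,e)\ge\tfrac18\nm{x'-x}^2+\tfrac{\omega b}4\nm{\hat z-y'}^2-Cc_1(\rho^2\theta^2+\alpha^2\phi^2)-o .
\end{equation}

It remains to bound the first two terms from below. First, $\nm{x'-x}^2\ge c\alpha^2\phi^2-o$. Next, $\Psi_y$ is convex and $(1/b)$-smooth, so \eqref{ys}, \eqref{overlap} and \eqref{small} give
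\[
\tfrac b2\nm{y'-y}^2\le\Psi_y(w_y')-\Psi_y(w_y)-\ip{y,w_y'-w_y}\le C(1+a)\alpha^2\phi^2+o .
\]
By \eqref{blow}, it follows that $\rho^2\nm{y'-y}^2/\beta^2\le C\alpha^2\phi^2+o$. Finally, $c\beta\theta\le\nm{\hat z-y}\le\nm{\hat z-y'}+\nm{y'-y}$, and $\rho^2/\beta^2\le8\omega b$ in the present case. Therefore
\[
\rho^2\theta^2+\alpha^2\phi^2\le C\big(\nm{x'-x}^2+\omega b\nm{\hat z-y'}^2\big)+o .
\]
For small $c_1$, \eqref{gain} now gives $\mathcal G(s,e)\ge c\rho^2\theta^2-o$.

\emph{Step 4: the case $\omega b\beta^2<\rho^2/8$.} Evaluate the maximum at the point $x^\circ$ of Lemma \ref{basic}. Put $k=\nm{x^\circ}/\alpha\in[0,1]$, and let $\phi\in[0,\pi]$ be the angle between $x^\circ$ and $x$ (any angle if $x^\circ=0$). Substituting $v=w_x-ax$ and using \eqref{linear}, we get
\[
\Gamma(x^\circ)=ka\alpha^2\cos\theta\cos\phi+k\ip{W_y(\phi),\varsigma}+O(t\beta\sqrt d).
\]
By \eqref{overlap} and \eqref{linear}, $\ip{W_y(\phi),y}=a\alpha^2\cos\phi+O(t\alpha\beta)$. Hence
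\[
\Gamma(x^\circ)=k\ip{W_y(\phi),\hat z}+O(t\beta\sqrt d).
\]
Apply \eqref{ys} at the angles $\phi$ and $\phi-\pi$. This gives $u^\pm$ with $g_\nu^*(u^\pm)\approx g_\nu^*(u)$ and $\nm{u^\pm\mp W_y(\phi)}\le b\beta+Ct\alpha+o$. Averaging the two Fenchel bounds with weights $(1\pm k)/2$ yields
\[
g_\nu(z)\ge\omega\big(k\ip{W_y(\phi),\hat z}-b\beta^2-Ct\alpha\beta\big)-g_\nu^*(u)-o .
\]
Therefore, for small $c_1$,
\[
\mathcal G(s,e)\ge f(x)-f(x^\circ)-\omega b\beta^2-Ct\sqrt d-o\ge\rho^2/4-o .
\]

In both cases $\mathcal G(s,e)\ge c\rho^2\theta^2-o$. Choosing $\iota$ to be a large enough negative power of $N$ gives \eqref{goal}.
\end{proof}

Lemmas \ref{planted} and \ref{ao} prove Proposition \ref{core}.

\subsection{Removing the smoothness}

\begin{proof}[Proof of Theorem \ref{th1}]
We may assume that $d/\kappa^4$ exceeds a large absolute constant, since otherwise \eqref{prob} exceeds one.

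\emph{Normalization.} Replace $f$ by $(p,q)\mapsto\min\{f(x):Vx=p,\ Ax=q\}$. This function is closed and $\mu_x$-strongly convex because $V\T V+A\T A\preceq I$. The dual function is unchanged, and $A\cP$ is the set $\mathcal S$ of $q$-components of the new path.

Append coordinates to $y$ that $g$ forces to be zero, so that $G$ can be taken square. Rescale $x$, $y$ and the objective so that $\mu_x=2$, $R=1$ and $B=[B_0,G]$. Then $\rho=\sqrt d/(2\kappa)$ and $\nm{B_0}\le d^{3/2}$. Translate $p$, absorbing a linear term into $g$, so that the minimizer $x_f$ of $f$ has $p=0$.

Discard the event $\nm G>3\sqrt d$, and let $x^*=(p^*,q^*)$ and $y^*$ be admissible. Then $\nm{q^*}\le\frac32\sqrt d$ and $\nm{x^*-x_f}\le\nm B/2$. Hence $\nm B,\nm{x^*}\le d^2$.

\emph{Smoothing.} Put $\nu_0=\epsilon$, $\delta=\epsilon d^{-10}$ and $N=1/\delta$. Let $f_\delta$ and $g_\delta$ be the Moreau envelopes, whose conjugates are $f^*+\frac\delta2\nm\cdot^2$ and $g^*+\frac\delta2\nm\cdot^2$. Both are $N$-smooth, and $f_\delta$ is $1$-strongly convex.

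Fix a $\delta$-net of the ball of radius $d^2$ in $\R^r$, with at most $(3d^2/\delta)^r$ points. For each net point $p$, let $f^p$ and $g^p$ be Gaussian mollifications of $f_\delta(p,\cdot)$ and $g_\delta-\ip{B_0p,\cdot}$ that exceed these functions by between $0$ and $\delta$. Apply Proposition \ref{core} to all pairs $(f^p,g^p)$, with $\rho/2$ in place of $\rho$. The total failure probability is bounded by \eqref{prob}.

Take $p$ within $\delta$ of $p^*$. Let $\Phi'$, $P'$ and $(q',y')$ be the dual function, primal function and saddle point of the problem given by $f^p$, $g^p_\nu$ and $G$. For $\nm y\le4$,
\begin{equation}\label{up}
\Phi'(y)\le g(y)+\delta+f_\delta^*(-B\T y)+\tfrac\nu2\nm y^2\le\Phi(y)+\tfrac\nu2\nm y^2+\tfrac\epsilon2 .
\end{equation}
Also $f^p(q^*)\le f(x^*)+2\delta$, and $(g^p_\nu)^*(Gq^*)\le g_\delta^*(Bx^*)+\nm{B_0(p-p^*)}^2/(2\nu)$. Since $f(x^*)+g^*(Bx^*)=-\Phi^*$, we obtain
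\begin{equation}\label{low}
-\min\Phi'=\min P'\le P'(q^*)\le-\Phi^*+\tfrac\epsilon2 .
\end{equation}
By strong convexity, \eqref{up} and \eqref{low},
\[
\tfrac\nu2\nm{y'-y^*}^2+\tfrac12\nm{q'-q^*}^2\le\Phi'(y^*)+P'(q^*)\le\epsilon+\tfrac\nu2 .
\]
Thus $\nm{y'}\le4$, $\nm{q'-q^*}\le2$ and $\nm{q'}\le2\sqrt d$.

\emph{The path condition.} Let $a\le2d$, and let $q_a$ minimize $f_\delta(p,\cdot)+\frac a2\nm\cdot^2$. The corresponding minimizer $\bar q_a$ for $f^p$ is within $\sqrt{2\delta}\le1$ of $q_a$. We have $\nabla f_\delta(p,q_a)=(-\lambda,-aq_a)$ for some $\lambda$. This vector is a subgradient of $f$ at $(p+\delta\lambda,(1+\delta a)q_a)$. So that point lies on the path, with parameter $a/(1+\delta a)$, and $(1+\delta a)q_a\in\mathcal S$.

If $\nm{q'-\bar q_a}<\rho/2$, then $\nm{q_a}\le3\sqrt d$, and hence $\dist(q^*,\mathcal S)\le\rho/2+4<\rho$. This contradicts admissibility. So \eqref{hyp} holds with $\rho/2$.

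\emph{Conclusion.} Put $e'=y'/\nm{y'}$. By \eqref{concl}, \eqref{up} and \eqref{low},
\[
c\rho^2\nm{e-e'}^2\le\Phi(se)-\Phi^*+18\epsilon\qquad(0\le s\le4,\ \nm e=1).
\]
Apply this also to $se=y^*$ and use the triangle inequality. Since $\rho$ is large, \eqref{growth} follows. Neither admissibility nor \eqref{growth} involves $\nu$, so the probability bound holds for $G$ alone.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{appB}

Write $\mu=\mu_x$. For a center $z$, let $(x^+,y^+)$ be the saddle point of $\cL_z$, and let $\operatorname{gap}$ denote the duality gap for $\cL_z$. The next lemma is the analysis of \cite{clo}, included in the form we need.

\begin{lemma}\label{solve}
With $n$ as in \eqref{inner}, the output of $\textsc{Solve}(x,z)$ satisfies
\[
\operatorname{gap}\le\tfrac{\eta^3}4\big(\mu\nm{x-x^+}^2+\gamma\nm{z-y^+}^2\big).
\]
\end{lemma}
\begin{proof}
Give pairs $w=(x,y)$ the inner product with norm $|w|^2=\mu\nm x^2+\gamma\nm y^2$. In this geometry $p=f_1+g_1$ is $L$-smooth with $L=\max(\kappa_x,L_y/\gamma)$. The operator $Kw=(B\T y/\mu,-Bx/\gamma)$ is skew, with norm $M=\nm B/\sqrt{\mu\gamma}$. Put $J=f_2+g_2+\frac\gamma2\nm{y-z}^2$, $\Gamma=2L+nM$ and $S_k=k(k+1)/2$.

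Starting from $r_0=\bar w_0=(x,z)$, for $k=1,\dots,n$ compute
\begin{align*}
d_k&=\nabla p\big((S_{k-1}\bar w_{k-1}+kr_{k-1})/S_k\big),\\
w_k&=\argmin_w\ k[\ip{d_k+Kr_{k-1},w}+J(w)]+\tfrac\Gamma2|w-r_{k-1}|^2,\\
r_k&=\argmin_w\ k[\ip{d_k+Kw_k,w}+J(w)]+\tfrac\Gamma2|w-r_{k-1}|^2,\\
\bar w_k&=(S_{k-1}\bar w_{k-1}+kw_k)/S_k .
\end{align*}
The output is $\bar w_n$, and each step uses $O(1)$ oracle calls.

Add the optimality inequality for $w_k$, tested at $r_k$, to the one for $r_k$, tested at $w$. Bounding the cross term by Young's inequality gives
\[
k[\ip{d_k+Kw_k,w_k-w}+J(w_k)-J(w)]\le\tfrac\Gamma2(|w-r_{k-1}|^2-|w-r_k|^2)-L|w_k-r_{k-1}|^2 .
\]
Smoothness and convexity of $p$ give
\[
S_kp(\bar w_k)\le S_{k-1}p(\bar w_{k-1})+kp(w)+k\ip{d_k,w_k-w}+L|w_k-r_{k-1}|^2 .
\]
Sum over $k$, using skewness of $K$ and convexity of $J$. With $\bar w_n=(\bar x,\bar y)$ and $\vartheta=\Gamma/(2S_n)$, every $w=(x',y')$ satisfies
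\[
\cL_z(\bar x,y')-\cL_z(x',\bar y)\le\vartheta|w-r_0|^2 .
\]
Let $w$ be the pair of best responses to $\bar w_n$. The left side is then $\operatorname{gap}$, and strong convexity gives $|w-(x^+,y^+)|^2\le2\operatorname{gap}$. Thus $\operatorname{gap}\le2\vartheta|r_0-(x^+,y^+)|^2+4\vartheta\operatorname{gap}$. Choose $n=O(\sqrt L+M)$ so that $\vartheta\le\eta^3/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $m(z)=\min_y\{\Phi(y)+\frac\gamma2\nm{y-z}^2\}-\Phi^*$. This function is convex, nonnegative and $\gamma$-smooth, so $\sqrt m$ is $\sqrt{\gamma/2}$-Lipschitz. The function $h(s)=m(se^*)$ is convex and vanishes at $s^*=\nm{y^*}$. We show that the algorithm maintains
\begin{equation}\label{inv}
s^*\in I,\qquad\mu\nm{x-x^*}^2\le\Delta,\qquad\gamma R^2\nm{e-e^*}^2\le\eta^2\Delta .
\end{equation}
These conditions hold at the start.

\emph{Accuracy of the values.} Since $\frac\mu2\nm{x^+-x^*}^2\le\Phi(y^+)-\Phi^*$, we have
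\begin{equation}\label{plus}
\mu\nm{x^+-x^*}^2+\gamma\nm{y^+-z}^2\le2m(z).
\end{equation}
Lemma \ref{solve} and \eqref{inv} therefore give $\operatorname{gap}\le\eta^3(\Delta+m(z))$.

Put $h_i=h(s_i)$. The Lipschitz bound and \eqref{inv} give $|m(s_ie)-h_i|\le\eta(h_i+\Delta)$. The value $v_i$ is within $\operatorname{gap}$ of $\Phi^*+m(s_ie)$. Hence
\begin{equation}\label{val}
|v_i-\Phi^*-h_i|\le2\eta(h_i+\Delta).
\end{equation}

\emph{Cuts.} If $s^*\le s_1$, convexity gives $h_1\le h_2/2$. Then \eqref{val} gives $v_1-v_2\le4\eta\Delta<\Delta/100$, so the left quarter is not removed. The right quarter is symmetric. Thus $s^*$ stays in $I$.

\emph{Halvings.} Suppose no cut is made, and assume by symmetry that $s^*\le s_2$. Convexity gives $h_3\ge\frac32h_2$. With \eqref{val} and $v_3<v_2+\Delta/100$, this yields $h_2\le\Delta/30$. So for $z=s_2e$ we have $\operatorname{gap}\le2\eta^3\Delta$ and
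\[
\Phi(y_2)-\Phi^*\le m(z)+\operatorname{gap}\le\Delta/25 .
\]
By \eqref{plus} and $\mu\nm{x_2-x^+}^2\le2\operatorname{gap}$, we get $\mu\nm{x_2-x^*}^2\le4\Delta/25\le\Delta/2$.

If $\Delta\ge8\gamma R^2/\eta^2$, every unit vector satisfies the last condition of \eqref{inv} at level $\Delta/2$. Otherwise $\nm{y_2-y^+}^2\le2\operatorname{gap}/\gamma\le R^2$. Proximal maps are nonexpansive, so $\nm{y^+-y^*}\le\nm{z-y^*}\le2R$, and hence $\nm{y_2}\le4R$. For the new direction $e$, \eqref{growth} now gives
\[
c_0\mu\rho^2\nm{e-e^*}^2\le\Delta/25+\epsilon\mu\rho^2\le2\Delta .
\]
By the choice of $\gamma$, this is the last condition of \eqref{inv} at level $\Delta/2$.

\emph{Counting.} There are at most $1+\log_2(\Delta_0/(\epsilon\mu\rho^2))$ halvings. By \eqref{val}, a cut requires $h_i\ge\Delta/200$ for some $i$, while $h_i\le\gamma|I|^2/2$. So a cut requires $|I|^2\ge\epsilon R^2$, and there are $O(\log(1/\epsilon))$ cuts. Each round costs $O(n)$ oracle calls. The guarantees on the output follow from the last halving.
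\end{proof}

\section{Proof of Theorem \ref{th3}}\label{appC}

This is a standard computation for Krylov methods on Gaussian matrices; see \cite{pt}.

\begin{proof}
Put $q=1-1/K$. We have $x^*=B\T(BB\T)^{-1}b$ and $y^*=-\mu_x(BB\T)^{-1}b$. The Marchenko--Pastur law with ratio $q$ has inverse moments $K$ and $K^3$ of orders one and two. By rotational invariance and convergence of the smallest singular value, $\nm{x^*}^2\to K$ and $\nm{y^*}^2\to\mu_x^2K^3$ in probability. Since $\cP=\{0\}$, this gives admissibility.

After $T$ products with $B\T$, every primal vector of a linear-span method lies in
\[
\mathcal K_T=\operatorname{span}\{B\T(BB\T)^ib:0\le i<T\}.
\]
Golub--Kahan bidiagonalization started at $b$ gives orthonormal bases in which $b$ is the first dual basis vector and $\mathcal K_T$ is spanned by the first $T$ primal basis vectors. In these bases $G$ is lower bidiagonal. Its diagonal entries have laws $\chi_d,\chi_{d-1},\dots$, and its subdiagonal entries have laws $\chi_{d_y-1},\chi_{d_y-2},\dots$ \cite{de}.

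Solving $Bx^*=b$ by forward substitution shows that the square of the $j$th coordinate of $x^*$ tends to $q^{j-1}$ for each fixed $j$. Hence
\[
\dist(x^*,\mathcal K_T)^2\to K-\sum_{j=1}^Tq^{j-1}=Kq^T .
\]
If $T<(K-1)\log(1/\epsilon)$, then $q^T>\epsilon$, so this limit exceeds $4\epsilon\rho^2$. Finally, $K-1\ge\kappa/8$.
\end{proof}

\end{document}
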